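\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{\Large\bf The Minimal Ruin Probability near the Safe Level\\ under the Sparre Andersen Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{140mm}
{\bf Abstract.}
An insurer with renewal claim arrivals buys non-cheap proportional reinsurance to avoid ruin before a deadline. Above a certain safe level of surplus it can cede all its risk and is never ruined. We ask how the minimal ruin probability vanishes as the distance $y$ to this level tends to zero. Suppose that the interarrival density behaves like $at^{k-1}$ at the origin, with $k\ge1$. Under a moment condition on the claim size $U$, and a loading condition if $k=1$, we give an explicit formula for the minimal ruin probability up to a power of $L=\log(1/y)$. It is smaller than $y^k$ by a factor whose logarithm has order $L/\log L$ if $k=1$ and $L\log\log L/\log L$ if $k>1$. For $k=1$ we also decide, for every claim distribution, whether the value function meets the safe level smoothly or at a corner. In the borderline case there is a corner if and only if $U\log U/\log\log U$ is integrable at infinity.

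\vspace{3mm}{\bf Keywords:} Sparre Andersen model, Finite-time ruin probability, Proportional reinsurance, Safe level, Smooth fit.

\vspace{3mm}{\bf 2020 Mathematics Subject Classification:} 91G05, 93E20, 60K05, 60F10
\end{minipage}
\end{center}

\section{Introduction}

Dynamic control of the ruin probability has mostly been studied over an infinite horizon. Schmidli \cite{Sch} found the optimal proportional reinsurance in the compound Poisson model. Hipp and Schmidli \cite{HS} obtained large-capital asymptotics for controlled risk processes, and Liang, Liang and Young \cite{LLY} proved convergence to a diffusion approximation. For a finite horizon, Dickson and Waters \cite{DW} computed strategies numerically. Tian and Bai \cite{TB} treated the finite horizon in the Sparre Andersen model. Following Bai, Ma and Xing \cite{BMX}, they used the time since the last claim as a state variable, and they described the maximal survival probability $V$ as a constrained viscosity solution of a Hamilton--Jacobi--Bellman equation.

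Their problem has a feature that is absent over an infinite horizon. Full reinsurance has a fixed net cost per unit time, so a company that can pay this cost until the deadline is safe. The equation in \cite{TB} is posed below this \emph{safe level}, with the boundary condition $V=1$. We ask how the boundary value is attained. If the surplus falls short of the safe level by a small amount $y$, how small can the ruin probability $\psi=1-V$ be made?

The obvious strategy is to buy no reinsurance until the gap is closed, and it gives $\psi=O(y)$. Usually one can do much better. Let $c$ be the premium rate for full reinsurance, let $U$ be a claim, and let the interarrival density behave like $at^{k-1}$ at the origin. Put $L=\log(1/y)$. Suppose that $U$ has a moment of order greater than $k$, and that $a\E U<c$ if $k=1$. Theorem \ref{main} states that, with time $\tau$ to go,
\begin{equation}\label{intro1}
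\psi=L^{O(1)}\max_{\alpha>k}\,y^{\alpha}e^{-\tau\rho(\alpha)},\qquad
\rho(\alpha)=(\alpha-1)\left[\frac{c^{\alpha}}{a\,\E U^{\alpha}}\,\Gamma\Big(\frac{\alpha-k}{\alpha-1}\Big)^{\alpha-1}\right]^{\frac1{\alpha-k}},
\end{equation}
where $\alpha$ ranges over a right neighbourhood of $k$. In particular,
\begin{equation}\label{intro2}
\psi=y^{k}\exp\left\{-\frac{L}{\log L}\left[(k-1)\log\frac{\log L}{\log\log L}+\log\frac{c^{k}}{a\,\E U^{k}}+o(1)\right]\right\}.
\end{equation}
Neither the mean interarrival time nor the current time since the last claim appears. Informally, ruin from near the safe level takes about $L/\log L$ claims in quick succession, so only very short interarrival times matter.

The positive hazard rates of \cite{TB} correspond to $k=1$. For this case Theorem \ref{fit} needs no condition on the claims. It states that $\psi$ has exact order $y$, so that $V$ has a corner at the safe level, if
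\begin{equation}\label{corner}
a\,\E U>c,\qquad\text{or}\qquad a\,\E U=c\ \text{ and }\ \E\Big[\frac{U\log U}{\log\log U};\,U>16\Big]<\infty .
\end{equation}
In every other case $\psi=o(y)$.

The closest earlier results concern gambling with a time limit, which goes back to Breiman \cite{Bre} and Dubins and Savage \cite{DS}. For Brownian games, Sudderth and Weerasinghe \cite{SW} showed that bold play is optimal in the subfair case. Kulldorff \cite{Kul} solved the favourable case, and Browne \cite{Bro} extended his solution. There the failure probability at distance $y$ from the goal is $\mathcal N(\mathcal N^{-1}(y)-\theta\sqrt\tau)$, where $\mathcal N$ is the normal distribution function and $\theta$ is the ratio of drift to volatility. This equals $y\exp\{-(\theta+o(1))\sqrt{2\tau L}\}$, so the Brownian correction is on a different scale from \eqref{intro2}. F\"ollmer and Leukert \cite{FL} showed that such problems are Neyman--Pearson problems, which can be solved explicitly when the market is complete. Our model is incomplete, its stakes are bounded, and its increments are dependent. We know of no earlier result on the rate at the safe level in this model, even for Poisson arrivals with exponential claims.

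The lower bound in \eqref{intro1} comes from power moments and H\"older's inequality. Duality between shortfall probabilities and power criteria is familiar from long-horizon investment; see Hata, Nagai and Sheu \cite{HNS}. The main difficulty is the upper bound. We choose $\alpha$ afresh after each claim, and we let the retention follow a truncated gamma density until the next claim. A supermartingale shows that all these changes of $\alpha$ together cost only a power of $L$. The borderline case in \eqref{corner} resembles the Kesten--Stigum theorem, and our proof of necessity is guided by the size-biasing idea of Lyons, Pemantle and Peres \cite{LPP}.

Section 2 describes the model. Section 3 contains the basic estimates. We prove \eqref{intro1} and \eqref{intro2} in Section 4, and the criterion \eqref{corner} in Section 5.

\section{Model and Assumption}

Claims arrive at times $\sigma_1<\sigma_2<\cdots$, and $\sigma_0=0$. The interarrival times are independent, with distribution $F$, tail $\bar F$ and density $f$. If the time already elapsed since the last claim (the \emph{age}) is $w\ge0$, then $\sigma_1$ has instead the density $f_w(t)=f(w+t)/\bar F(w)$, with distribution function $F_w$. The claim sizes $U_i$ are independent copies of a variable $U>0$ with law $G$, and they are independent of the arrivals. We write
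\[
Q_t=\sum_{i\ge1}U_i\one_{\{\sigma_i\le t\}},\qquad \mu_\alpha=\E U^\alpha,\qquad \mu=\mu_1 .
\]

A strategy is a predictable process $\pi$ with values in $[0,1]$, the retained fraction of a claim. Given the history up to $\sigma_j$, its restriction to $(\sigma_j,\sigma_{j+1}]$ is a deterministic function of time; see \cite[Appendix A2]{Brem}. As in \cite{TB}, the surplus satisfies
\[
dX_t=[\pi_t(1+\eta)-\eta]\,p\,dt-\pi_t\,dQ_t ,
\]
where $p>0$ is the premium rate and $\eta>0$ is the loading of the reinsurer. The value $V(s,x,w)$ is the supremum of the probability that $X\ge0$ on $[s,T]$, given surplus $x$ and age $w$ at time $s$.

Put $b=\eta p$ and $c=(1+\eta)p$. Let $\tau=T-s>0$ be the time to go, and restart the clock at zero. The safe level at time $t$ is $b(\tau-t)$. The \emph{deficit} $Y_t=b(\tau-t)-X_t$ satisfies
\begin{equation}\label{Y}
Y_t=y+\int_{(0,t]}\pi_u\,(dQ_u-c\,du),\qquad y=b\tau-x .
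\end{equation}
Ruin means that $Y_t>b(\tau-t)$ for some $t\le\tau$. We study
\[
\psi(\tau,y,w)=1-V(T-\tau,\,b\tau-y,\,w),\qquad 0<y\le b\tau .
\]
Once $Y\le0$, the company is safe by taking $\pi=0$. The following assumption holds throughout.

\begin{assum}\label{A1}
The density $f$ is continuous and positive on $(0,\infty)$. There are $a>0$ and $k\ge1$ such that $f(t)=at^{k-1}(1+O(t))$ as $t\downarrow0$.
\end{assum}

This covers all phase-type laws on $(0,\infty)$, the Lomax laws, and the gamma and Weibull laws with shape at least one. If $k=1$, then $a$ is the hazard rate at age zero. The assumption provides constants $A>0$ and $\kappa=\kappa(w)\in(0,1]$ such that, for $0<t\le T$,
\begin{equation}\label{f}
e^{-At}\le\frac{f(t)}{at^{k-1}}\le e^{At},\qquad \kappa f(t)\le f_w(t)\le\frac1\kappa,\qquad 1-F_w(t)\ge\kappa .
\end{equation}
The next assumption is used only in Proposition \ref{rho} and Section 4.

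\begin{assum}\label{A2}
There is $\gamma>k$ with $\mu_\gamma<\infty$. If $k=1$, then $a\mu<c$.
\end{assum}

Both of our lower bounds use the following reduction. Fix a strategy $\pi$ and $B\in(0,\infty]$. Define $\tilde Y$ by \eqref{Y} with the same $\pi$ and with the claims $U_i\wedge B$, and freeze it, by setting $\pi=0$, once it has left $(0,b\tau]$. This process has no downward jumps, and $\tilde Y\le Y$ up to and including the freezing time. Hence
\begin{equation}\label{red}
0\le\tilde Y\le b\tau+B,\qquad \{\tilde Y_\tau>0\}\subset\{\text{ruin under the original strategy}\}.
\end{equation}
The letter $C$ denotes positive constants which may change from line to line. They never depend on $y$ or on the strategy.

\section{Basic Estimates for the Value Function}

For $\alpha>k$ with $\mu_\alpha<\infty$, define
\begin{equation}\label{par}
\e=\alpha-k,\quad \nu=\frac{\e}{\alpha-1}\in(0,1],\quad
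r=\Big(\frac{c^\alpha\,\Gamma(\nu)^{\alpha-1}}{a\mu_\alpha}\Big)^{1/\e},\quad R=\log r,\quad \rho=(\alpha-1)r .
\end{equation}
Let $g(\xi)=\xi^{\nu-1}e^{-\xi}/\Gamma(\nu)$ and $\bar g(\xi)=\int_\xi^\infty g$. Since $(1-\nu)(\alpha-1)=k-1$, the definition of $r$ is equivalent to
\begin{equation}\label{key}
a\mu_\alpha c^{-\alpha}\,t^{k-1}e^{\rho t}=\big(rg(rt)\big)^{1-\alpha},\qquad t>0 .
\end{equation}
We shall also use
\begin{equation}\label{gam}
\nu\le\frac1{\Gamma(\nu)}\le2\nu,\qquad
\nu e^{-2\xi}\le\frac{\nu e^{-\xi}}{1+\xi}\le\bar g(\xi)\le g(\xi).
\end{equation}
The first pair holds because $\frac12\le\Gamma(1+\nu)\le1$. For the rest, write $\Gamma(\nu)e^{\xi}\bar g(\xi)=\int_0^\infty(\xi+z)^{\nu-1}e^{-z}dz$. This is at most $\xi^{\nu-1}$, and by Jensen's inequality it is at least $(1+\xi)^{\nu-1}$.

\begin{prop}\label{basic}
Let Assumption \ref{A1} hold, and let $0<y\le b\tau$.

(1) We have $\psi(\tau,y,w)\le F_w(y/c)$.

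(2) Let $\alpha>k$ and $0<B<\infty$. Define $r_B$ and $\rho_B$ by \eqref{par} with $U\wedge B$ in place of $U$. Then
\[
\psi(\tau,y,w)\ge\kappa\bar F(T)e^{-AT}\Big(\frac{\nu}{1+r_B\tau}\Big)^{\alpha-1}\Big(\frac{y}{b\tau+B}\Big)^{\alpha}e^{-\tau\rho_B}.
\]
\end{prop}

\begin{proof}
(1) Take $\pi=1$ up to time $y/c$ and $\pi=0$ afterwards. There is no ruin unless a claim arrives by time $y/c$. We call this strategy \emph{bold play}.

(2) In this proof $\mu_\alpha$, $r$ and $\rho$ refer to $U\wedge B$. Fix a strategy and take $\tilde Y$ as in \eqref{red}. Put $H(t)=\nu^{-1}(1+r\tau)e^{rt}$ and
\[
\Theta_j=\bar F(T)e^{-A(\tau-\sigma_j)}H(\tau-\sigma_j)^{1-\alpha}\,\tilde Y_{\sigma_j}^\alpha\one_{\{\sigma_j\le\tau\}}+\tilde Y_\tau^\alpha\one_{\{\sigma_j>\tau\}} .
\]
Let $j\ge1$ and condition on the history up to $\sigma_j\le\tau$. Write $t_0=\tau-\sigma_j$ and $z=\tilde Y_{\sigma_j}$. Until the next claim the retention is a function $q(t)$ of the age, and $z_0=z-c\int_0^{t_0}q\ge0$. A claim $U$ at age $t$ leaves a deficit of at least $q(t)(U\wedge B)$. By \eqref{f} and \eqref{key}, the conditional mean of $\Theta_{j+1}$ is at least
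\[
\bar F(T)e^{-At_0}\left[\int_0^{t_0}(cq(t))^\alpha\big(H(t_0)\,rg(rt)\big)^{1-\alpha}dt+z_0^\alpha\right].
\]
By H\"older's inequality, the bracket is at least
\[
z^\alpha\big[H(t_0)(1-\bar g(rt_0))+1\big]^{1-\alpha}\ge z^\alpha H(t_0)^{1-\alpha},
\]
where we used $H(t_0)\bar g(rt_0)\ge1$, a consequence of \eqref{gam}. Thus $\E\Theta_{j+1}\ge\E\Theta_j$. For $j=0$, the same computation and \eqref{f} give $\E\Theta_1\ge\kappa\Theta_0$. The $\Theta_j$ are uniformly bounded and converge to $\tilde Y_\tau^\alpha$. Hence $\E\tilde Y_\tau^\alpha\ge\kappa\Theta_0$, and \eqref{red} gives the assertion.
\end{proof}

We next study the optimization of this bound over $\alpha$. For $\alpha_0>k$ to be chosen, set
\[
S(\tau,\ell)=\min_{k<\alpha\le\alpha_0}\{\alpha\ell+\tau\rho(\alpha)\}.
\]
This function is increasing and $\alpha_0$-Lipschitz in $\ell$.

\begin{prop}\label{rho}
Let Assumptions \ref{A1} and \ref{A2} hold, and write $v=-\rho'(\alpha)$. As $\alpha\downarrow k$ we have $R\to\infty$ and $v\sim rR/\nu$. There is $\alpha_0\in(k,k+1]$ with $2\alpha_0-k<\gamma$ and with the following properties.

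(1) On $(k,\alpha_0]$,
\begin{equation}\label{est}
2\le R\le\log v\le2R,\qquad \frac1\nu\le\frac k\e\le CR,\qquad \frac12\le\frac{\nu v}{rR}\le2,\qquad \rho''\ge\frac{vR}{2\e}.
\end{equation}
Hence, if $\ell/\tau\ge v_0:=-\rho'(\alpha_0)$, the minimum $S(\tau,\ell)$ is attained at the unique $\alpha$ with $v=\ell/\tau$.

(2) Let $\alpha\in(k,\alpha_0]$, $\tau'>0$ and $v'=\ell'/\tau'\ge v_0$. Put $\Delta=\ell'-v\tau'$ and $D=\alpha\ell'+\tau'\rho(\alpha)-S(\tau',\ell')$. Then
\begin{equation}\label{D}
D\le\frac{16\,\e\Delta^2}{Rv\tau'}\quad\text{if }v'\ge\frac v2,\qquad\qquad D\le(\alpha_0-\alpha)|\Delta|\quad\text{if }v'\le v .
\end{equation}
\end{prop}

\begin{proof}
(1) Write $R=\beta(\e)/\e$. If $k=1$, then $\nu=1$, the function $\beta$ is smooth near $0$, and
\begin{equation}\label{b1}
\beta(0)=\log\frac c{a\mu}>0,\qquad \beta'(0)=\log c-\frac{\E[U\log U]}\mu .
\end{equation}
If $k>1$, then $\Gamma(\nu)=\Gamma(1+\nu)/\nu$ gives
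\begin{equation}\label{b2}
\beta(\e)=(\alpha-1)\log\frac1\e+\beta_0(\e),\qquad \beta_0(0)=\log\frac{c^k(k-1)^{k-1}}{a\mu_k},
\end{equation}
with $\beta_0$ smooth near $0$. In both cases, as $\e\downarrow0$, the function $\beta$ stays above a positive constant, and $\e\beta'$ and $\e^2\beta''$ are $o(\beta)$. Therefore $1/\e=O(R)$, $R'\sim-R/\e$ and $R''=O(R/\e^2)$. Differentiating $\rho=(\alpha-1)e^R$, we find
\[
v\sim\frac{rR}\nu,\qquad \rho''\sim\frac{rR^2}{\nu\e}\sim\frac{vR}\e .
\]
Since $R\le R/\nu\le CR^2$, all of \eqref{est} holds when $\alpha_0$ is close to $k$.

(2) Regard $\alpha$, $\e$ and $R$ as functions of $x=-\rho'\in[v_0,\infty)$. By \eqref{est},
\[
0<-\alpha'(x)\le\frac{2\e(x)}{xR(x)}\le\frac{\e(x)}x .
\]
So $\e(x)$ decreases and $x\e(x)$ does not decrease. For $x\ge\max(v/2,v_0)$ it follows that $\e(x)\le2\e(v)$. Also $R(x)\ge\frac12\log x\ge R(v)/4$. Hence $|\alpha'(x)|\le32\e(v)/(vR(v))$ for these $x$. Finally, $S(\tau',\ell')=\tau'S(1,v')$ and $\partial_xS(1,x)=\alpha(x)$, so that
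\[
D=\tau'\int_v^{v'}\big(\alpha(v)-\alpha(x)\big)\,dx .
\]
Both bounds follow, because $\Delta=\tau'(v'-v)$.
\end{proof}

\section{The Rate at the Safe Level}

Assumptions \ref{A1} and \ref{A2} hold in this section. We first construct a strategy. At each claim time it records the time to go $\tau$ and an upper bound $y>0$ for the deficit. We call $(\tau,y)$ the \emph{state}.

Put $y_*=bTe^{1+Tv_0}$. For a state with $0<\tau\le T$ and $y\le b\tau$, let
\[
\ell=\log(y_*/y)\ge1,\qquad v=\ell/\tau\ge v_0 .
\]
Let $\alpha$ be the minimizer in $S(\tau,\ell)$, with the associated quantities \eqref{par}, and set
\begin{equation}\label{mn}
m=r\tau,\qquad n=\ell/R,\qquad\text{so that}\qquad \tfrac12m\le\nu n\le2m
\end{equation}
by \eqref{est}. One may think of $n$ as the number of claims still needed for ruin. The state is \emph{regular} if $y\le b\tau$, $m\ge1$ and $n\ge n_0$, where $n_0$ is a large constant. For a regular state define
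\[
t_-=\frac{n^{-1/\nu}}r,\qquad t_+=\frac{\sqrt m}{2r}\le\frac\tau2,\qquad Z=\int_{rt_-}^{rt_+}g,\qquad h(t)=\frac{rg(rt)}Z\,\one_{(t_-,t_+]}(t).
\]
Until the next claim, the company retains the fraction $yh(t)/c$ at age $t$. If no claim arrives by age $t_+$, the deficit is cleared and the company is safe. If a claim $U$ arrives at age $t\le t_+$, the new deficit is at most $yM$, where
\[
M=1\quad\text{for }t\le t_-,\qquad M=u(t)+\frac{h(t)U}c\quad\text{for }t_-<t\le t_+,\qquad u(t)=\frac{\bar g(rt)}Z .
\]
The new state is then $(\tau-t,yM)$. To estimate the ruin probability, put $J=3k$ and define
\[
\Phi(\tau,y)=\ell^K\tau^{-J}e^{-S(\tau,\ell)}\quad\text{for }y\le b\tau,\qquad \Phi(\tau,y)=1\quad\text{for }y>b\tau .
\]

\begin{prop}\label{step}
One can choose $K\ge J$ and $n_0$ so that the following hold.

(1) At every regular state, $yh/c\le1$, $y\le b\tau/2$, and
\begin{equation}\label{super}
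\int_0^{t_+}at^{k-1}\,\E\,\Phi(\tau-t,yM)\,dt\le\Phi(\tau,y).
\end{equation}

(2) There is $C_1\ge1$ such that $F(y/c)\le C_1\Phi(\tau,y)$ at every non-regular state with $y\le b\tau$.
\end{prop}

\begin{proof}
(1) The constants $C$ in this part do not depend on the state, on $K$ or on $n_0$. We take $n_0\ge K^2$, and large enough for the estimates below. Note that $R\ge\frac12\log v\ge\frac12\log(n/T)$, so $R$ is large when $n$ is large. Write
\[
\xi=rt,\qquad \zeta=\frac{\log M}R,\qquad \tau'=\tau-t,\qquad \ell'=\ell-\log M=\ell\Big(1-\frac\zeta n\Big).
\]

By \eqref{gam}, the mass of $g$ below $rt_-$ is at most $2/n$. Since $\int\xi^2g\le2\nu$, its mass above $rt_+$ is at most $8\nu/m\le16/n$. So $1-18/n\le Z\le1$. It follows that $h\le4rn^{1/\nu}\le n^{CR}$. As $y=y_*e^{-nR}$ and $m\ge1$, we obtain, for large $n$,
\begin{equation}\label{small}
\frac hc\le e^{R\sqrt n/2},\qquad ye^{R\sqrt n}\le\min\Big\{1,\frac b{2r}\Big\},\qquad \frac b{2r}\le\frac{b\tau}2\le b\tau' .
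\end{equation}
This proves the first two assertions. Moreover $M\ge\bar g(\xi)\ge\nu e^{-2\xi}$ and $\xi\le\sqrt n$, so that
\begin{equation}\label{zeta}
\zeta\ge-\frac{\log(CR)+2\sqrt n}R\ge-\sqrt n .
\end{equation}

Whenever $yM\le b\tau'$, we have, with $D$ as in Proposition \ref{rho},
\begin{equation}\label{ratio}
\frac{\Phi(\tau',yM)}{\Phi(\tau,y)}=M^\alpha e^{\rho t}\,\Xi,\qquad \Xi=e^D\Big(1-\frac\zeta n\Big)^K\Big(1-\frac\xi m\Big)^{-J}.
\end{equation}
Here $\xi/m\le\frac12$ and $\xi^2/m\le\frac14$. In \eqref{D} we have $\Delta=vt-R\zeta$, with $0\le vt\le2R\xi/\nu$, and $v\tau'\ge nR/2$. Since $\e\le k\nu$ and $\e\le1$, the bounds \eqref{D} and \eqref{mn} give
\begin{align}
D&\le C\Big(\frac{\xi^2}m+\frac{\zeta^2}n\Big)&&\text{if }\zeta\le\sqrt n,\label{D1}\\
D&\le C+(\alpha_0-\alpha)\log M&&\text{if }\zeta>\sqrt n .\label{D2}
\end{align}
For \eqref{D1}, note that $\ell'\ge\ell/2$ and hence $v'\ge v/2$. For \eqref{D2}, either $0\le\Delta\le vt$ and the first bound in \eqref{D} applies, or $-\log M\le\Delta<0$ and the second applies.

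Next we introduce a measure for the time $t\in(t_-,t_+]$ and the size $U$ of the next claim. On this interval $M=h(t)\hat U/c$, where $\hat U=U+cu(t)/h(t)$. By \eqref{gam}, $u/h\le1/r$, so $U\le\hat U\le U+c$. By \eqref{key},
\[
\Lambda(dt,dU):=at^{k-1}M^\alpha e^{\rho t}\,dt\,G(dU)=Z^{1-\alpha}\,\frac{\hat U^\alpha}{\mu_\alpha}\,h(t)\,dt\,G(dU).
\]
We claim that
\begin{equation}\label{mom}
1\le\int d\Lambda\le1+\frac Cn,\qquad \int\frac{\xi+\xi^2}m\,d\Lambda\le\frac Cn,\qquad \int\zeta^2d\Lambda\le C,\qquad \int\zeta\,d\Lambda\ge\frac12 .
\end{equation}
The first bound follows from $\mu_\alpha\le\E\hat U^\alpha\le\mu_\alpha+Cu/h$ and $\int_0^\infty u\,dt=\nu/(Zr)\le C/n$. The $\xi$-marginal of $\Lambda$ has a density at most $Cg$, and $\int(\xi+\xi^2)g\le3\nu$; this gives the second. For the last two, write
\[
\log M=R+\log g(\xi)+\log\frac{\hat U}{cZ}.
\]
The square of the last term has bounded $\Lambda$-integral, because $\alpha_0<\gamma$. From $\int_0^1\xi^{\nu-1}\log^2\xi\,d\xi=2/\nu^3$ and \eqref{gam} we get $\int g\log^2g\le C/\nu^2\le CR^2$. This gives the third bound. Finally, $\log g(\xi)\ge-\log(CR)-2\xi$ by \eqref{gam}. Hence $\int\log M\,d\Lambda\ge R-\log(CR)-C\ge R/2$, and \eqref{mom} is proved.

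We now divide the left side of \eqref{super} by $\Phi(\tau,y)$ and split it into four parts.

\emph{Case 1: $t\le t_-$.} Here $M=1$ and $\rho t\le k$, and $\Xi\le C$ by \eqref{D1}. The contribution is at most $Ct_-^k\le C/n$.

\emph{Case 2: $t>t_-$ and $\zeta\le\sqrt n$.} By \eqref{small}, $yM\le b\tau'$. Put $\chi=(\xi+\xi^2)/m+\zeta^2/n$. By \eqref{zeta}, $\chi\le2$ and $|K\zeta/n|\le1$. So \eqref{D1} gives
\[
\Xi\le e^{C\chi-K\zeta/n}\le1-\frac{K\zeta}n+\frac{K^2\zeta^2}{n^2}+C\chi .
\]
The right side is positive for every real $\zeta$, so we may integrate it against the whole of $\Lambda$. By \eqref{mom} and $K^2\le n$, the contribution is at most $1-K/(2n)+C/n$.

\emph{Case 3: $\zeta>\sqrt n$ and $yM\le b\tau'$.} By \eqref{small}, $\hat U\ge e^{R\sqrt n/2}\ge h/c$, and so $M\le\hat U^2$. By \eqref{D2}, $\Xi\le C\hat U^{2(\alpha_0-\alpha)}$. Since $2\alpha_0-k<\gamma$, the contribution is at most
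\[
C\,\E\big[(U+c)^{2\alpha_0-k};\,U+c\ge e^{\sqrt n}\big]\le C/n .
\]

\emph{Case 4: $yM>b\tau'$.} By \eqref{small}, this forces $U+c\ge e^{\ell-R\sqrt n}$ when $n$ is large. That event has probability at most $Ce^{-\gamma(\ell-R\sqrt n)}$. On the other hand, $\Phi(\tau,y)\ge T^{-J}e^{-\alpha_0\ell-T\rho(\alpha_0)}$. The contribution is at most
\[
C\exp\big\{-R\big[(\gamma-\alpha_0)n-\gamma\sqrt n\big]\big\}\le C/n .
\]

The four parts add up to at most $1+(C-K/2)/n$. We choose $K\ge\max(2C,J)$ and then $n_0$. This proves \eqref{super}.

(2) We have $S(\tau,\ell)-k\ell=\e\ell+\tau\rho=(\alpha-1)(\nu nR+m)$. If $m<1$, this is at most $3kR$ by \eqref{mn}. If $n<n_0$, it is at most $2\e n_0R$. The latter is at most $R$ plus a constant, since $R$ is bounded where $\e\ge1/(2n_0)$. In both cases $R\le\log v$ shows that $e^{-k\ell}$ is at most a constant times $v^Je^{-S(\tau,\ell)}\le\Phi(\tau,y)$. It remains to note that $F(y/c)\le Cy^k$ by \eqref{f}.
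\end{proof}

\begin{thm}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold. Fix $\tau\in(0,T]$ and $w\ge0$. There is a constant $C$ such that, for all small $y>0$ and $L=\log(1/y)$,
\[
L^{-C}\le\psi(\tau,y,w)\,\exp\Big\{\min_{k<\alpha<\gamma}\big[\alpha L+\tau\rho(\alpha)\big]\Big\}\le L^{C}.
\]
\end{thm}

\begin{proof}
Since $S(\tau,L)=(k+o(1))L$, the minimum in the statement equals $S(\tau,L)$ for large $L$.

\emph{Lower bound.} Let $\alpha$ be the minimizer in $S(\tau,L)$. By \eqref{est}, $r\le CL$, and $1/\nu$ and $1/\e$ are at most $C\log L$. Take $B=L^{2/(\gamma-\alpha_0)}$. Then
\[
0\le\mu_\alpha-\E(U\wedge B)^\alpha\le\mu_\gamma B^{\alpha-\gamma}\le CL^{-2}.
\]
Hence $r_B/r=1+O(L^{-2}\log L)$ and $\rho_B=\rho+o(1)$. Proposition \ref{basic}(2) now gives $\psi\ge L^{-C}e^{-S(\tau,L)}$.

\emph{Upper bound.} Start at age zero from an arbitrary state $(\tau,y)$. Use the retention $yh/c$, recomputed after each claim, for as long as the states are regular. By Proposition \ref{step}(1) this is admissible, and no ruin occurs between claims. At the first non-regular state, use bold play if $y\le b\tau$, and count the outcome as ruin otherwise. All choices are Borel functions of the state, so they define a predictable strategy.

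Let $(\tau_j,y_j)$ be the successive states. Consider the sequence $e^{A\tau_j}\Phi(\tau_j,y_j)$, stopped at the first non-regular state and set equal to zero once the deficit has been cleared from a regular state. By \eqref{f} and \eqref{super}, it is a nonnegative supermartingale. It is eventually constant, because only finitely many claims occur before the deadline. By Proposition \ref{step}(2), the conditional probability of ruin at that point is at most $C_1$ times its final value. By Fatou's lemma, the ruin probability of the strategy is at most
\begin{equation}\label{up}
C_1e^{AT}\Phi(\tau,y).
\end{equation}
Since $\ell=L+\log y_*$, this proves the upper bound for $w=0$.

Let $w>0$. Retain the fraction $yL/c$ until time $1/L$ or the first claim, whichever comes first. If there is no claim, the company is safe. After a claim $U$ at time $t\le1/L$, use the strategy above from the state $(\tau-t,yM)$, where now $M=1+LU/c$. For small $y$,
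\[
\Phi(\tau-t,yM)\le\one_{\{yM>b\tau/2\}}+C\ell^KM^{\alpha_0}e^{-S(\tau-t,\ell)}.
\]
At the minimizer for $(\tau-t,\ell)$ we have $\rho\le kv\le CL$. Hence $S(\tau-t,\ell)\ge S(\tau,\ell)-C$. Also $\E M^{\alpha_0}\le CL^{\alpha_0}$, and $\PP(yM>b\tau/2)\le C(yL)^\gamma=o(e^{-S(\tau,L)})$. Together with \eqref{up}, this completes the proof.
\end{proof}

\begin{thm}\label{expand}
Under the hypotheses of Theorem \ref{main}, formula \eqref{intro2} holds as $y\downarrow0$. If $k=1$, then more precisely
\begin{equation}\label{k1}
\log\frac{y}{\psi(\tau,y,w)}=\frac{L\,\log\dfrac{c}{a\mu}}{\log L-\log\log L-1-\log(c\tau)+\mu^{-1}\E[U\log U]+o(1)} .
\end{equation}
\end{thm}

\begin{proof}
At the minimizer, $L/\tau=v\sim rR/\nu$. Therefore
\begin{equation}\label{SS}
S(\tau,L)-kL=\e L\Big(1+\frac{1+o(1)}R\Big),\qquad R=\log\frac L\tau-\log\frac R\nu+o(1).
\end{equation}
The error $O(\log L)$ in $\log\psi$ allowed by Theorem \ref{main} is negligible in what follows.

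Let $k=1$. Then $R=\log(L/\tau)-\log\log L+o(1)$ and $\e=\beta(0)/(R-\beta'(0)+o(1))$. So
\[
S(\tau,L)-L=\frac{\beta(0)L}{R-\beta'(0)-1+o(1)},
\]
and \eqref{b1} gives \eqref{k1}. This implies \eqref{intro2}.

Let $k>1$. Then $R=\log L+O(\log\log L)$. From \eqref{b2} and $1/\e=R/\beta$ we first get $\beta\sim(k-1)\log\log L$. Substituting this back into \eqref{b2} gives
\[
\beta=(k-1)\log\frac{\log L}{\log\log L}+\log\frac{c^k}{a\mu_k}+o(1).
\]
By \eqref{SS}, $S(\tau,L)-kL=(\beta+o(1))L/\log L$, which is \eqref{intro2}.
\end{proof}

\section{Smooth Fit}

We now take $k=1$ and drop Assumption \ref{A2}, so that $\mu$ may be infinite. Since $V=1$ above the safe level, $V$ is differentiable in $x$ at that level exactly when $\psi=o(y)$.

\begin{thm}\label{fit}
Let Assumption \ref{A1} hold with $k=1$, and let $G$ be any law on $(0,\infty)$. Fix $\tau\in(0,T]$ and $w\ge0$.

(1) If \eqref{corner} holds, then $y/C\le\psi(\tau,y,w)\le Cy$ for $0<y\le b\tau$.

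(2) If \eqref{corner} fails, then $\psi(\tau,y,w)=o(y)$ as $y\downarrow0$.
\end{thm}

\begin{proof}
(1) The upper bound is Proposition \ref{basic}(1). For the lower bound we make two reductions.

First, let $\PP^0$ be the law under which the arrivals are Poisson with rate $a$ and the claim sizes are unchanged. If there are $j\ge1$ claims in $[0,\tau]$, the density of $\PP$ with respect to $\PP^0$ on this interval is
\[
e^{a\tau}\,\frac{f_w(\sigma_1)}a\,\bar F(\tau-\sigma_j)\prod_{i=2}^j\frac{f(\sigma_i-\sigma_{i-1})}a .
\]
If there are none, it is $e^{a\tau}(1-F_w(\tau))$. By \eqref{f}, it is always at least $\kappa\bar F(T)e^{-AT}$. So we may work under $\PP^0$.

Second, fix a strategy and apply \eqref{red}. Take $B=\infty$ if $a\mu=c$, and otherwise choose $B$ with $a\E(U\wedge B)=c$. Write $U$, $Y$ and $\pi$ again for the truncated claim, the frozen process and the frozen strategy. Now $a\mu=c$, the moment in \eqref{corner} is finite, and $Y$ is a nonnegative martingale with mean $y$. It suffices to prove $\PP^0(Y_\tau>0)\ge y/C$.

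We claim that there is $x_0$, independent of $y$ and $\pi$, such that
\begin{equation}\label{occ}
\E^0\int_0^\tau\pi_t\one_{\{\pi_t>e^{-x}\}}\,dt\le Cy\,\frac x{\log x}\qquad\text{for all }x\ge x_0 .
\end{equation}
Let $\varphi$ be the convex function with $\varphi(0)=0$ and $\varphi'(z)=\min\{(2x+\log z)^+,3x\}$. The compensation formula and $c=a\mu$ give
\[
a\,\E^0\int_0^\tau I_t\,dt=\E^0\varphi(Y_\tau)-\varphi(y)\le3xy,
\]
where
\[
I_t=\int\big[\varphi(Y_t+\pi_tz)-\varphi(Y_t)-\pi_tz\,\varphi'(Y_t)\big]G(dz)\ge0 .
\]
Suppose that $\pi_t>e^{-x}$ and $\pi_t>\sqrt x\,Y_t$. For large $x$, both $\pi_t\mu/2$ and $\pi_t/\sqrt x$ lie in $[e^{-2x},e^x]$. By Jensen's inequality,
\[
I_t\ge\int_0^{\pi_t\mu}\big[\varphi'(Y_t+z)-\varphi'(Y_t)\big]dz
\ge\frac{\pi_t\mu}2\Big[\varphi'\Big(\frac{\pi_t\mu}2\Big)-\varphi'\Big(\frac{\pi_t}{\sqrt x}\Big)\Big]
=\frac{\pi_t\mu}2\log\frac{\mu\sqrt x}2 .
\]
So these times contribute at most $Cyx/\log x$ to \eqref{occ}. The times with $\pi_t\le\sqrt x\,Y_t$ contribute at most $\tau y\sqrt x$. This proves \eqref{occ}.

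Let $B_1\ge e^{x_0}$. Since $Y$ is frozen once it exceeds $b\tau$,
\[
Y_\tau\le(b\tau+B_1)\one_{\{Y_\tau>0\}}+\sum_{i\ge1:\,\sigma_i\le\tau}\pi_{\sigma_i}U_i\one_{\{\pi_{\sigma_i}U_i>B_1\}} .
\]
By the compensation formula and \eqref{occ} with $x=\log z$, the mean of the sum is
\[
a\int_{(B_1,\infty)}z\;\E^0\!\int_0^\tau\pi_t\one_{\{\pi_t>B_1/z\}}dt\;G(dz)\le Cy\,\E\Big[\frac{U\log U}{\log\log U};\,U>B_1\Big].
\]
For large $B_1$ this is at most $y/2$. Since $\E^0Y_\tau=y$, we conclude that $\PP^0(Y_\tau>0)\ge y/(2b\tau+2B_1)$.

(2) Now $a\mu\le c$. For $j\ge1$ and $1\le i<j$, define
\[
q_j=(j!)^{-4},\qquad \delta_j=\frac2{c(j+1)^3},\qquad
\theta_{j,i}=\frac{q_i}{q_j(i+1)^3}=(i+1)\prod_{l=i+2}^jl^4,\qquad \theta_{j,j}=0 .
\]
For fixed $j$, the number $\theta_{j,i}$ decreases in $i$. For fixed $l\ge1$, the number $\theta_{i+l,i}$ increases to infinity with $i$. Choose $j_0\ge1$ with $\sum_{j\ge j_0}\delta_j\le\tau/2$ and $c\delta_{j_0}\le b\tau/2$.

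We use a strategy with stages indexed by $j\ge j_0$. Stage $j$ begins with an upper bound $z\le cq_j\delta_j$ for the deficit, and it retains the fraction $q_j$ for the time $z/(cq_j)\le\delta_j$. If no claim arrives in this time, the company is safe. A claim $U$ interrupts the stage and leaves a deficit of at most $z'=q_j(U+c\delta_j)$. If $U>\theta_{j,j_0}$, we declare failure. Otherwise exactly one of the events
\[
\mathcal E_{ji}=\{\theta_{j,i+1}<U\le\theta_{j,i}\},\qquad j_0\le i<j,
\]
occurs. On $\mathcal E_{ji}$ we have $z'\le2q_j\theta_{j,i}=cq_i\delta_i$, and we begin stage $i$ with the bound $z'$. The indices decrease strictly. So, without failure, the deficit stays at most $b\tau/2$ and is cleared by time $\tau/2$, and there is no ruin.

Given that stage $j$ is interrupted, the probability of eventual failure depends only on $j$. Write it as $e^{-A\delta_j}q_j\omega_j$. For small $y$ we may begin with stage $j$ and $z=y$. By \eqref{f}, that stage is interrupted with probability at most $y/(\kappa cq_j)$. Hence
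\begin{equation}\label{ls}
\limsup_{y\downarrow0}\frac{\psi(\tau,y,w)}y\le\frac1{\kappa c}\inf_{j\ge j_0}\omega_j .
\end{equation}
It remains to show that the infimum is zero.

Put $P_{ji}=\frac ac\E[U;\mathcal E_{ji}]$ and $x_j=\PP(U>\theta_{j,j_0})/q_j$. The row sums of $(P_{ji})$ are at most $a\mu/c\le1$. Also $\sum_jx_j<\infty$, because $\mu<\infty$ and $1/q_j$ grows at least geometrically. Every stage after an interruption starts at age zero, and $F(t)\le ate^{A\delta_i}$ for $t\le\delta_i$. Conditioning on the interrupting claim, we obtain
\[
e^{-A\delta_j}\omega_j\le x_j+\sum_{i=j_0}^{j-1}P_{ji}\,\omega_i+a\delta_j\max_{j_0\le i<j}\omega_i ,
\]
where an empty maximum is zero. Since $\delta_j$ and $x_j$ are summable, induction on $\max_{i\le j}\omega_i$ shows that $(\omega_j)$ is bounded. Therefore $\omega_j\le x_j'+\sum_iP_{ji}\omega_i$ for a summable sequence $x_j'\ge0$.

We now compute the column sums. Let $d(z)=\frac ac\E[U;U>z]$, so that $P_{ji}=d(\theta_{j,i+1})-d(\theta_{j,i})$. Then
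\begin{equation}\label{col}
e_i:=1-\sum_{j>i}P_{ji}=1-\frac{a\mu}c+\sum_{l\ge1}\big[d(\theta_{i+l,i})-d(\theta_{i+l+1,i+1})\big],
\end{equation}
and every bracket is nonnegative. Summing the inequality for $\omega_j$ over $j_0\le j\le j_1$ gives $\sum_{i\le j_1}e_i\omega_i\le\sum_jx_j'$. Thus
\begin{equation}\label{fin}
\sum_{i\ge j_0}e_i\,\omega_i<\infty .
\end{equation}
If $a\mu<c$, then clearly $\sum_ie_i=\infty$. If $a\mu=c$, the brackets in \eqref{col} telescope in $i$, and
\[
\sum_{i\ge j_0}e_i=\sum_{j>j_0}d(\theta_{j,j_0})=\frac ac\,\E\Big[U\cdot\#\{j>j_0:\theta_{j,j_0}<U\}\Big].
\]
Here $\theta_{j,j_0}$ is a constant multiple of $(j!)^4$. By Stirling's formula, the count is asymptotic to $\log U/(4\log\log U)$ for large $U$. Since \eqref{corner} fails, the sum is again infinite. In both cases \eqref{fin} forces $\inf_j\omega_j=0$, and \eqref{ls} completes the proof.
\end{proof}

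\section{Concluding Remark}

The results limit the regularity that the value function of \cite{TB} can have at the safe level. Let $k=1$ and let Assumption \ref{A2} hold. Then $V$ is differentiable in $x$ there, but by \eqref{k1} it is not of class $C^{1,\delta}$ up to that boundary for any $\delta>0$. This is so even for Poisson arrivals and exponential claims. For Poisson arrivals, the net profit condition rules out a corner. For renewal arrivals it does not, because it involves the mean interarrival time and places no bound on $a$.

We have not identified the power of $L$ in Theorem \ref{main} or the slope at the corner in Theorem \ref{fit}. The strategy of Section 4 is optimal up to that power of $L$; we do not claim that it is exactly optimal.

\end{document}
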